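# How Far Classifier Features Can Transfer: Sharp Limits for Sub-Gaussian Classes in a Two-Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoo et al. (2025) explain the transfer of one-step classifier features by the inner product between an unseen mean and a difference of training means. We determine how much transfer is possible from normalized sub-Gaussian classes when this quantity vanishes, together with its analogues for all moments below order $k$. Suppose each training class has $m$ samples in $\mathbb R^d$ and the unseen means lie in an $r$-dimensional subspace. The largest factor by which one step can raise the ratio of between-class to within-class variance is of order $1+\min\{d/r,\ m/m_k\}$, where $m_k=d^{k/2}$ for even $k$ and $m_k=rd^{(k-1)/2}$ for odd $k$. The bound holds for every width, step size and number of classes, and explicit classes attain it. Fully learning one direction therefore takes $d^{\lfloor k/2\rfloor+1}$ samples in the best case, against $d^k$ for Gaussian inputs. This limit is specific to the first step. For odd $k$, on the same classes, a preliminary step on one example per class lowers the cost to $d$.

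## 1 Introduction

Features learned by a classifier are often used to cluster classes that it never saw. Yoo et al. (2025) study this for a two-layer network after one gradient step. They allow arbitrary sub-Gaussian training classes, whereas most one-step analyses assume Gaussian inputs and a teacher. They conclude that transfer is governed by the *train-unseen similarity* $\beta^\top\mu$. Here $\mu$ is an unseen mean, and the *spike direction* $\beta$ is proportional to a difference of training means. Inputs orthogonal to every spike direction gain nothing in their approximation.

Sub-Gaussian classes can differ in many ways besides their means, and a larger step or a larger sample might exploit these differences. We therefore ask:

> If an unseen class is orthogonal to every spike direction, **how much can a gradient step still improve its clustering**, and **how many samples does that take**?

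We measure clustering by a scale-free combination of *Cohesion* and *Separability*. We extend $\beta^\top\mu$ to a sequence of similarities of orders $1,2,\dots$ and decompose the gradient along them (Section 3). We then suppose that all similarities of order below $k$ vanish, and find the best possible transfer up to constant factors (Section 4).

First, we prove a lower bound on the sample size that holds for all sub-Gaussian classes on the sphere. Second, we construct *switch classes* that attain it. Table 1 lists the thresholds. Finally, we show that a second step can remove the dependence on $k$ (Section 5).

| Order $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Samples per class at which transfer begins | $r$ | $d$ | $rd$ | $d^2$ | $rd^2$ |
| Samples to learn one direction fully | $d$ | $d^2$ | $d^2$ | $d^3$ | $d^3$ |
| The same for Gaussian inputs (Dandi et al., 2024) | $d$ | $d^2$ | $d^3$ | $d^4$ | $d^5$ |

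*Table 1: One-step thresholds. The first two rows refer to the most favorable sub-Gaussian classes.*

The paper makes three contributions:

- We bound the one-step transfer gain in terms of the order, the subspace dimension, the sample size and the step size.
- We attain this bound for all values of the four parameters, with $r\le d/4$. On the same classes, *Recall@1* rises from chance to one although the population train-unseen similarity is zero.
- We give, for each odd $k$, classes on which one step needs $d^{(k+1)/2}$ samples and two steps need only $d$.

### 1.1 Related Works

**Feature Transfer.** The closest work is Yoo et al. (2025). We take the model and the clustering criteria from them, but our proofs do not use their theorems. Our normalization is an averaged inverse of the class-distance normalized variance of Galanti et al. (2022).

**Feature Learning in Two-Layer Networks.** Ba et al. (2022) and Damian et al. (2022) analyze one step on Gaussian inputs. Dandi et al. (2024) identify $d^k$ as the one-step sample size for Gaussian targets of leap index $k$. Our comparison of the population gradient with its sampling noise follows these works. Later analyses cover Gaussian mixtures (Demir and Dogan, 2025), spiked Gaussian inputs (Young et al., 2026) and a second step (Moniri and Hassani, 2026). They each fix an input model, while we optimize over all normalized sub-Gaussian classes.

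**Learning from Higher Moments.** Székely et al. (2024) study directions encoded only in higher cumulants. Bardone and Goldt (2024) show that correlated signals in lower cumulants speed up their recovery. Our classes carry no label signal below order $k$. The rate $d^{k/2}$ of Damian et al. (2023) has a different source, namely many steps on a smoothed loss.

**Sub-Gaussian Moment Tensors.** The parity-dependent moment scale in Lemma 3.3 appears in Chen and Sanz-Alonso (2026), and we claim no novelty for that inequality. We include a proof based on the comparison theorem of van Handel (2025) and the coupling of Hua, Song and Tudose (2026).

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. Constants $C,c>0$, and those hidden in $\asymp$, depend only on the order $k$, the sub-Gaussian constant $\kappa$ and the activation $\sigma$. The dimension $d$ is always larger than such a constant. For $\zeta\sim\mathcal N(0,1)$ and the probabilists' Hermite polynomials $H_l$, put $c_l=\mathbb E[\sigma(\zeta)H_l(\zeta)]/l!$.

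**Training Data.** There are $K\ge2$ class distributions $\mathsf c_1,\dots,\mathsf c_K$. We draw $m$ independent samples from each and set $n=Km$. Each of the $P=\binom K2$ pairs $i<j$ defines a binary problem with inputs $X_{ij}$ and labels $y=\pm1$. Its spike direction is $\beta_{ij}=X_{ij}^\top y/n$.

**Network Structure.** The feature is $F(x)=\sigma(W^\top x)\in\mathbb R^N$, with $N$ even. The outputs are $f_{ij}=N^{-1/2}a_{ij}^\top F$. The first $N/2$ neurons have independent weights $w\sim\mathrm{Unif}(\mathbb S^{d-1})$ and heads $b_{ij}/\sqrt N$, where the $b_{ij}$ are independent $\mathcal N(0,1)$. The other neurons copy these weights and negate the heads. This pairing, used also by Damian et al. (2022), makes the initial outputs zero. We write $F_0$ for the initial feature.

**Optimization Problem.** We take one gradient step of size $\eta$ in $W$ on the loss $\frac1{2n}\sum_{i<j}\|y-f_{ij}(X_{ij})\|^2$. A neuron $w$ moves to
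$$
v=w+\sqrt{\tau/P}\,\sum_{i<j}b_{ij}\,\hat g_{ij}(w),\qquad \tau=\frac{P\eta^2}{K^2N^2}. \tag{1}
$$
Here $\hat g_{ij}=\hat g_i-\hat g_j$, and $\hat g_i(w)$ is the average of $x\,\sigma'(w^\top x)$ over the samples of class $i$. The population versions are $g_i$ and $g_{ij}$. We call $\tau$ the *step parameter*. The update in Section 2 of Yoo et al. has $\tau\asymp1/N$. We allow all $m$, $N$, $K$ and $\tau$.

**Assumption 2.1 (Activation Function).** The function $\sigma$ is continuous and piecewise $C^1$. For some $\lambda\geq 1$, we have $0\le\sigma'\le\lambda$ on $\mathbb R$ and $\sigma'\ge1/\lambda$ on $[0,\infty)$.

This includes the shifted ReLU and softplus. It also includes $\max(z+\frac12,0)$, which has $c_l\ne0$ for every $l\ge1$.

**Assumption 2.2 (Training Data).** In every class, $\|x\|=\sqrt d$ almost surely, and $\mathbb E\exp((u^\top x)^2/\kappa^2)\le2$ for all unit vectors $u$.

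The classes need not be centered, and their coordinates may be dependent.

**Unseen Classes.** Fix an $r$-dimensional subspace $U$ with orthogonal projection $\Pi$. The unseen classes are $\mathcal N(\pm\mu,I_d)$, where $\mu$ is uniform on $\{\mu\in U:\|\mu\|^2=\rho\}$ and independent of training.

## 3 Gradient Decomposition

We first identify which differences between training classes can move neurons toward $U$.

**Definition 3.1 (Order of Similarity).** For a pair $i<j$, let $\nu=\mathsf c_i-\mathsf c_j$. The *similarity of order $l$* is the tensor
$$
T_l(U)=\int \Pi x\otimes x^{\otimes(l-1)}\,d\nu(x).
$$
We say that $U$ has *order at least $k$* if $T_1(U),\dots,T_{k-1}(U)$ vanish for every pair. We also define
$$
m_l=\begin{cases} r\,d^{(l-1)/2}& l\text{ odd},\\ d^{l/2}& l\text{ even}.\end{cases}
$$

Every subspace has order at least $1$. Since $T_1(U)=K\,\Pi\,\mathbb E\beta_{ij}$, order at least $2$ means that $U$ is orthogonal to all population spike directions.

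**Theorem 3.2 (Gradient Decomposition).** *Under Assumptions 2.1 and 2.2, let $U$ have order at least $k$. For every pair $i<j$,*
$$
\mathbb E_w\|\Pi g_{ij}(w)\|^2=\alpha_k\frac{\|T_k(U)\|^2}{d^{k-1}}+\alpha_{k+1}\frac{\|T_{k+1}(U)\|^2}{d^{k}}+\Delta,\qquad 0\le\Delta\le Cd^{-k/2}.
$$
*Here $\alpha_k,\alpha_{k+1}\in[0,C]$, and $\alpha_k\ge c$ if $c_k\ne0$. The first term is the squared $L^2$ norm of the spherical harmonic component of $\Pi g_{ij}$ of degree $k-1$.*

The proof is in Appendix A. The next lemma, proved in Appendix B, limits the size of the similarities.

**Lemma 3.3 (Sub-Gaussian Moments).** *Under Assumption 2.2, for every class, every $l\le k+1$ and every tensor $T$ of order $l$,*
$$
\mathbb E\langle T,x^{\otimes l}\rangle^2\le Cd^{\lfloor l/2\rfloor}\|T\|^2 .
$$
*Consequently $\|T_l(U)\|^2\le C\,rd^{l-1}/m_l$.*

Since $m_{k+1}\ge m_k$ and $r/m_k\ge d^{-k/2}$, the two results give
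$$
\mathbb E_w\|\Pi g_{ij}(w)\|^2\le C\,r/m_k \tag{2}
$$
whenever $U$ has order at least $k$.

## 4 Feature Analysis

### 4.1 Clustering Criteria Analysis

Let $\bar F_\pm$ be the mean features of the two unseen classes, given $W$ and $\mu$. Their *Cohesion* is $\mathcal C_\pm=\mathbb E\|\bar F_\pm\|^2$ and their *Separability* is $\mathcal S=-\mathbb E\langle\bar F_+,\bar F_-\rangle$. The expectations are over the initialization, the training sample and $\mu$. Both criteria can be inflated by rescaling $F$, so a comparison across step sizes needs a normalization.

**Definition 4.1 (Transfer Gain).** Let $\mathcal V_\pm=\mathbb E\|F(x)-\bar F_\pm\|^2$ for $x\sim\mathcal N(\pm\mu,I_d)$. Define
$$
\Gamma(F)=\frac{\mathcal C_++\mathcal C_-+2\mathcal S}{\mathcal V_++\mathcal V_-}=\frac{\mathbb E\|\bar F_+-\bar F_-\|^2}{\mathcal V_++\mathcal V_-},\qquad \mathrm{Gain}=\frac{\Gamma(F)}{\Gamma(F_0)} .
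$$

**Proposition 4.2 (Gain and Alignment).** *Under Assumption 2.1, $\Gamma(F_0)\asymp\rho/d$. If $W$ is independent of $\mu$ and all its columns have the law of $v$, then*
$$
\mathrm{Gain}\asymp\frac dr\cdot\frac{\mathbb E\|\Pi v\|^2}{\mathbb E\|v\|^2}.
$$

The gain is thus at most of order $d/r$. We say that $U$ is *fully learned* when this order is reached.

**Theorem 4.3 (Limit of One-Step Transfer).** *Under Assumptions 2.1 and 2.2, let $U$ have order at least $k$. For all $m$, $N$, $K$, $\tau$ and $\rho$,*
$$
\mathrm{Gain}\le C\gamma_k,\qquad \gamma_k=1+\min\Big\{\frac dr,\ \frac m{m_k},\ \frac{\tau d}{m_k}\Big\}.
$$

Both proofs are in Appendix C. For $\rho=o(d)$, the theorem shows that reaching $\Gamma(F)\ge1$ requires $m\ge c\,d\,m_k/\rho$ samples *per class*, however many classes there are.

**Note 4.4 (The Proportional Regime).** Let $m\asymp N\asymp d$. At the step size of Yoo et al., the gain is bounded even for $k=1$. For $k\ge2$ it is bounded at every step size. Their conclusion about inputs orthogonal to the spikes therefore extends, up to constant factors, to arbitrarily large steps. The next construction shows that this extension fails once $m/d\to\infty$.

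### 4.2 Switch Class Analysis

A *switch* of size $p$ with state $t\in\{\pm1\}$ is a block of $2p$ coordinates. Its first half is active if $t=1$, and its second half is active if $t=-1$. Active coordinates are independent and uniform on $\{\pm\sqrt2\}$. Inactive coordinates are zero.

**Definition 4.5 (Switch Classes).** Let $r\le d/4$, $q=\lfloor(k-1)/2\rfloor$ and $p=\lfloor d/(4k)\rfloor$. Draw independent uniform signs $t_0,\dots,t_q$. The vector $x$ has three parts:

1. A *lead block*. This is the single coordinate $t_0$ if $k$ is odd, and a switch of size $r$ with state $t_0$ if $k$ is even.
2. Switches of size $p$ with states $t_1,\dots,t_q$.
3. Independent uniform signs in all remaining *filler* coordinates.

The two classes are the laws of $x$ given $y=t_0t_1\cdots t_q=\pm1$. For odd $k$, the subspace $U$ is spanned by the lead coordinate and $r-1$ filler coordinates. For even $k$, it is spanned by the first half of the lead block.

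Each large switch raises the order by two, because its state first appears in second moments. A random neuron, however, has an imbalance of order $d^{-1/2}$ between its squared norms on the two halves. Two orders therefore cost only one factor of $d$ in the sample size.

**Theorem 4.6 (Sharpness).** *The switch classes satisfy Assumption 2.2 with an absolute constant $\kappa$, and all their moments of order below $k$ agree. If $\sigma$ satisfies Assumption 2.1 and $c_k\ne0$, then $\mathrm{Gain}\asymp\gamma_k$ for all $m$, $N$, $\tau$ and $\rho$.*

Consider $k=3$ and $r=1$. Both classes have mean zero and identity covariance. Gaussian classes with these moments have gain of order one, by rotation invariance and Proposition 4.2. With a large step, the switch classes have gain of order $m/d$ throughout $d\le m\le d^2$.

The gain also appears in retrieval. Draw a fixed number $M$ of gallery points from each unseen class, and one query from either class. *Recall@1* is the probability that the gallery point nearest to the query in feature space belongs to its class, with ties broken at random.

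**Corollary 4.7 (From Chance to Perfect Recall).** *In Theorem 4.6, take $r=1$ and let $d,N,\rho\to\infty$ with $\rho=o(\sqrt d)$. Suppose that $m\rho/(d\,m_k)\to\infty$ and $\tau\rho/m_k\to\infty$. Then Recall@1 tends to $1/2$ for $F_0$ and to $1$ for $F$.*

Both proofs are in Appendix D.

## 5 Two-Step Analysis

Yoo et al. propose extending the theory to several steps. Theorem 4.3 does not extend even to two steps with fresh batches.

**Theorem 5.1 (A Second Step Removes the Order).** *Let $k\ge3$ be odd and $r=1$. Let $\sigma$ satisfy Assumption 2.1, with $\sigma'$ Lipschitz and $c_k\neq0$. Train $W$ on the switch classes in two steps. The first uses one sample per class and $\tau=1/d$. The second uses $m$ fresh samples per class and $\tau=1$. Then, for all $m$ and $N$,*
$$
\mathrm{Gain}\ge c\min\{m,d\}.
$$

The proof is in Appendix E. The first step learns almost nothing about $U$. It copies the switch states of two examples into the neurons, which raises the imbalance from $d^{-1/2}$ to a constant. The second step then behaves as if the order were $1$. A single step on the same classes needs $m\asymp d^{(k+1)/2}$ to learn $U$ fully.

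## 6 Conclusion

The train-unseen similarity is the first of a sequence of moment similarities. The number of these that vanish determines the best one-step transfer from normalized sub-Gaussian classes, up to constants. Compared with Gaussian inputs, such classes can roughly halve the exponent of the sample size, and no choice of classes lowers it further. With a second step, the exponent can be $1$ at every odd order.

### 6.1 Limitations and Future Works

*First*, we assume normalized inputs and a paired initialization. The constant $\kappa$ also bounds the class means, so means that grow with $d$ are not covered. *Second*, the impossibility result concerns the variance ratio $\Gamma$. For Recall@1 we prove only Corollary 4.7. *Finally*, Theorem 5.1 is an example, and we do not determine the best two-step gain as a function of both batch sizes.

## A Proof of Theorem 3.2

We use two standard formulas for spherical harmonics (Atkinson and Han, 2012, Chapter 2). Let $Q_l$ be the Gegenbauer polynomial of degree $l$ for $\mathbb S^{d-1}$, normalized by $Q_l(1)=1$. Write $s=\langle x,x'\rangle/d$.

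The law of $w^\top x$ is the same for all $x$ of norm $\sqrt d$. Let $\hat\sigma_l$ be the coefficients of $\sigma'$ in the orthonormal polynomials of this law, so that $\sum_l\hat\sigma_l^2\le\lambda^2$. By the Funk–Hecke formula, the degree-$l$ component of $\Pi g_{ij}$ has squared norm $\hat\sigma_l^2I_l$, where
$$
I_l=\iint\langle\Pi x,\Pi x'\rangle\,Q_l(s)\,d\nu(x)\,d\nu(x').
$$
Laplace's formula states that
$$
Q_l(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\vartheta\big)^l, \tag{3}
$$
where $\vartheta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Hence $Q_l$ has the parity of $l$, and its leading coefficient is $\chi_l=\sum_j\binom l{2j}\mathbb E\vartheta^{2j}\in[1,2^l]$.

**Low degrees.** For every $l$,
$$
\iint\langle\Pi x,\Pi x'\rangle\, s^l\,d\nu\,d\nu=d^{-l}\|T_{l+1}(U)\|^2 .
$$
This vanishes for $l\le k-2$, so $I_l=0$ for those $l$. By parity, $I_l=\chi_ld^{-l}\|T_{l+1}(U)\|^2$ for $l=k-1,k$. We set $\alpha_l=\hat\sigma_{l-1}^2\chi_{l-1}$.

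As $d\to\infty$, the law of $w^\top x$ tends to $\mathcal N(0,1)$ in total variation and in moments. Since $\sigma'$ is bounded,
$$
\hat\sigma_{k-1}^2\to\frac{\mathbb E[\sigma'(\zeta)H_{k-1}(\zeta)]^2}{(k-1)!}=\frac{(k!\,c_k)^2}{(k-1)!}.
$$
Thus $\alpha_k\ge c$ when $c_k\ne0$.

**High degrees.** The complex number in (3) has modulus at most one. For all $l\ge k+1$, therefore,
$$
|Q_l(s)|\le\mathbb E(s^2+\vartheta^2)^{(k+1)/2}\le C\big(|s|^{k+1}+d^{-(k+1)/2}\big).
$$
Let $x,x'$ be independent draws from any two classes. Given $x'$, both $\langle x,\Pi x'\rangle$ and $\langle x,x'\rangle$ are sub-Gaussian with constant $\kappa\sqrt d$. Cauchy–Schwarz gives $|I_l|\le C\sqrt d\cdot d^{-(k+1)/2}$, uniformly in $l\ge k+1$. Hence $\Delta=\sum_{l\ge k+1}\hat\sigma_l^2I_l$ lies in $[0,Cd^{-k/2}]$. ∎

## B Proof of Lemma 3.3

For a random vector $x$, let $\Lambda_l(x)=\sup_{\|T\|=1}\mathbb E\langle T,x^{\otimes l}\rangle^2$. It suffices to consider symmetric $T$. Applying the definition to each slice of $T$ gives
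$$
\mathbb E\|T(x^{\otimes j},\cdot)\|^2\le\Lambda_j(x)\|T\|^2\qquad(j\le l). \tag{4}
$$

**Poincaré vectors.** Let $\xi$ be centered, with $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$ for smooth $f$. For $\|T\|=1$, (4) gives $\operatorname{Var}\langle T,\xi^{\otimes l}\rangle\le l^2\Lambda_{l-1}(\xi)$. Writing $T^{(h)}$ for the $h$-th slice, we also have
$$
|\mathbb E\langle T,\xi^{\otimes l}\rangle|=\Big|\sum_{h=1}^d\operatorname{Cov}\big(\xi_h,\langle T^{(h)},\xi^{\otimes(l-1)}\rangle\big)\Big|\le(l-1)\sqrt{\Lambda_{l-2}(\xi)}\sum_h\|T^{(h)}\|.
$$
The last sum is at most $\sqrt d$. Thus $\Lambda_l\le l^2\Lambda_{l-1}+(l-1)^2d\,\Lambda_{l-2}$, with $\Lambda_0=1$ and $\Lambda_1\le1$. By induction,
$$
\|\mathbb E\xi^{\otimes l}\|^2\le\Lambda_l(\xi)\le Cd^{\lfloor l/2\rfloor}. \tag{5}
$$

**Reductions.** The mean of a class has norm at most $C$. By the binomial expansion and (4), we may therefore center $x$.

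Let $Z\sim\mathcal N(0,I_d)$. The theorem of van Handel (2025) states that a centered $\kappa$-sub-Gaussian vector satisfies $\mathbb Ef(x)\le\mathbb Ef(C_0\kappa Z)$ for all convex $f$, with $C_0$ universal. After rescaling $x$, we may assume $\mathbb Ef(2x)\le\mathbb Ef(Z)$.

Conditional expectations on finite partitions preserve this inequality and approximate the bounded vector $x$ uniformly. So we may assume that $x$ takes finitely many values $x_i$, with probabilities $p_i>0$.

**Coupling.** For affine functions $\ell_i$ on $\mathbb R^d$, consider
$$
J(\ell)=\mathbb E\log\sum_ip_ie^{\ell_i(Z)}-\sum_ip_i\ell_i(x_i).
$$
Adding a common affine function to all $\ell_i$ leaves $J$ unchanged. We may thus restrict to the subspace where $\sum_ip_i\ell_i\equiv0$. There $f=\max_i\ell_i$ is convex and nonnegative, and
$$
\sum_ip_i\ell_i(x_i)=\tfrac12\sum_ip_i\ell_i(2x_i)\le\tfrac12\mathbb Ef(Z).
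$$
Hence $J(\ell)\ge\frac12\mathbb Ef(Z)+\log\min_ip_i$. On this subspace, $\mathbb Ef(Z)$ is continuous and positively homogeneous in $\ell$, and it vanishes only at $\ell=0$. So $J$ has a minimizer.

At a minimizer, put $\pi_i=p_ie^{\ell_i}/\sum_jp_je^{\ell_j}$. Stationarity gives $\mathbb E\pi_i(Z)=p_i$ and $\mathbb E[Z\pi_i(Z)]=p_ix_i$. Given $Z$, set $x=x_i$ with probability $\pi_i(Z)$. Then $x$ has the required law, and $\xi=Z-x$ is centered given $x$.

The conditional density of $Z$ is proportional to $\pi_i(z)e^{-\|z\|^2/2}$, and $\pi_i$ is log-concave. The Brascamp–Lieb inequality gives this density the Poincaré inequality with constant $1$. Thus (5) applies to $\xi$ conditionally on $x$.

**Induction.** Let $M_j=\mathbb E[\xi^{\otimes j}\mid x]$. Since $M_1=0$,
$$
\langle T,x^{\otimes l}\rangle=\mathbb E[\langle T,Z^{\otimes l}\rangle\mid x]-\sum_{j=2}^l\binom lj\big\langle T(x^{\otimes(l-j)},\cdot),M_j\big\rangle .
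$$
By (4) and (5),
$$
\Lambda_l(x)\le Cd^{\lfloor l/2\rfloor}+C\sum_{j=2}^l\Lambda_{l-j}(x)\,d^{\lfloor j/2\rfloor}.
$$
The first claim follows by induction, because $\lfloor(l-j)/2\rfloor+\lfloor j/2\rfloor\le\lfloor l/2\rfloor$.

**Similarities.** Return to the original class distributions. For odd $l$, use $\|\mathbb E[\Pi x\otimes x^{\otimes(l-1)}]\|^2\le\|\mathbb Ex^{\otimes l}\|^2\le Cd^{(l-1)/2}$. For even $l$, Cauchy–Schwarz gives $\|\mathbb E[(u^\top x)x^{\otimes(l-1)}]\|^2\le C\Lambda_{l-1}(x)\le Cd^{l/2-1}$ for each unit $u$. Sum this over an orthonormal basis of $U$. In both cases the bound is $Crd^{l-1}/m_l$. ∎

## C Proof of Clustering Criteria Analysis

**Proof of Proposition 4.2.** Fix a neuron $v$ and let $t=|v^\top\mu|$. Its mean responses to the two classes differ by
$$
\int_{-t}^t\mathbb E\,\sigma'(z+\|v\|\zeta)\,dz\in\Big[\frac t{2\lambda},\,2\lambda t\Big].
$$
Its variance in either class is at most $\lambda^2\|v\|^2$. In the class with mean preactivation $t\ge0$, the variance is at least
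$$
\mathbb E[\zeta\,\sigma(t+\|v\|\zeta)]^2=\|v\|^2\,\mathbb E[\sigma'(t+\|v\|\zeta)]^2\ge\|v\|^2/(4\lambda^2).
$$
Sum over neurons and use $\mathbb E_\mu(v^\top\mu)^2=\rho\|\Pi v\|^2/r$. This gives $\Gamma(F)\asymp(\rho/r)\,\mathbb E\|\Pi v\|^2/\mathbb E\|v\|^2$. At initialization the right side equals $\rho/d$. ∎

**Proof of Theorem 4.3.** Let $A$ and $B$ be the averages over pairs of $\mathbb E\|\Pi\hat g_{ij}\|^2/r$ and $\mathbb E\|\hat g_{ij}\|^2$. Define $A_0$ and $B_0$ in the same way from $g_{ij}$. The heads in (1) are independent and centered, so Proposition 4.2 gives
$$
\mathrm{Gain}\asymp\frac{1+\tau dA}{1+\tau B}. \tag{6}
$$

Testing against unit vectors shows that $\|g_i(w)\|\le C$. Also $\mathbb E\|\Pi x\|^2\le Cr$ and $\mathbb E_w\sigma'(w^\top x)^2\asymp1$. A single term $x\sigma'(w^\top x)$ therefore has total variance $\asymp d$, on average over $w$. Its projection on $U$ has total variance at most $Cr$. Since the samples are independent,
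$$
A_0\le A\le A_0+C/m,\qquad B\asymp B_0+d/m. \tag{7}
$$
By (2), $A_0\le C/m_k$. Hence
$$
\mathrm{Gain}\le C+C\,\frac{\tau d/m_k}{1+\tau d/m}\le C+C\min\Big\{\frac{\tau d}{m_k},\frac m{m_k}\Big\}.
$$
Proposition 4.2 also gives $\mathrm{Gain}\le Cd/r$. ∎

## D Proof of Switch Class Analysis

**Proof of Theorem 4.6.** Every sample has norm $\sqrt d$. Given the states, the coordinates are independent and bounded by $\sqrt2$, and their mean has norm at most $1$. Hoeffding's inequality gives Assumption 2.2.

**Moments.** Let $(x,y)$ and $(x',y')$ be independent draws from the pooled law. A switch of size $p$ satisfies
$$
\mathbb E\big[tt'e^{z\langle x,x'\rangle_{\rm block}}\big]=S_p(z):=\tfrac12\big(\cosh^p(2z)-1\big)=pz^2+\cdots .
$$
With $d'$ filler coordinates, independence of the blocks gives
$$
\Phi(z):=\sum_l\frac{z^l}{l!}\big\|\mathbb E[y\,x^{\otimes l}]\big\|^2=\mathbb E\big[yy'e^{z\langle x,x'\rangle}\big]=\phi(z)\,S_p(z)^q\cosh^{d'}(z). \tag{8}
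$$
Here $\phi=\sinh$ for odd $k$ and $\phi=S_r$ for even $k$. In both cases $\Phi$ vanishes to order exactly $k$ at zero. Since $\int h\,d\nu=2\,\mathbb E[y\,h(x)]$, all moments below order $k$ agree. Thus both $U$ and $\mathbb R^d$ have order at least $k$.

**Signal in $U$.** Insert into the expectation in (8) the factor $\sum_hx_hx_h'$, where $h$ ranges over the lead coordinates in $U$. For odd $k$ this replaces $\phi$ by $\cosh z$. For even $k$ it replaces $\phi$ by $\frac14\frac{d}{dz}\cosh^r(2z)=rz+\cdots$. The coefficient of $z^{k-1}$ then yields
$$
\|T_k(U)\|^2\ge\begin{cases}4(k-1)!\,p^q&k\text{ odd},\\ 4(k-1)!\,rp^q&k\text{ even}.\end{cases}
$$
In both cases this is at least $c\,rd^{k-1}/m_k$. Theorem 3.2 gives $A_0\ge c/m_k$.

**Total signal.** The coefficients of $\Phi$ are nonnegative, and $\cosh z\le e^{z^2/2}$. For $l=k,k+1$ it follows that
$$
\frac{\|T_l(\mathbb R^d)\|^2}{d^{l-1}}\le Cd^{1-l/2}\,\Phi(d^{-1/2})\le Cd^{1-k/2}\phi(d^{-1/2}).
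$$
Now $\phi(d^{-1/2})$ is at most $Cd^{-1/2}$ for odd $k$ and at most $Cr/d$ for even $k$. The right side is therefore at most $Cr/m_k$. Theorem 3.2, applied to $\mathbb R^d$, gives $B_0\le Cr/m_k$.

**Noise in $U$.** The difference $A-A_0$ is proportional to $1/m$. So $A$ is at least $1/m$ times its value at $m=1$. Let $x^\pm$ be one sample from each class. For each coordinate $h$ of $U$, the event $x_h^+x_h^-\le0$ has probability at least $1/2$ given $x^+$. Since $\sigma'\ge0$, on this event
$$
\big(x_h^+\sigma'(w^\top x^+)-x_h^-\sigma'(w^\top x^-)\big)^2\ge(x_h^+)^2\sigma'(w^\top x^+)^2 .
$$
As $\mathbb E\|\Pi x^+\|^2\ge r$, we obtain $A\ge c/m$.

**Gain.** Substituting these three bounds into (6) and (7) gives
$$
\mathrm{Gain}\ge c\,\frac{1+\tau d/m+\tau d/m_k}{1+\tau d/m+\tau r/m_k}.
$$
The fraction is at least $1$. Bounding its denominator by three times the largest term shows that it is also at least $\frac13(\gamma_k-1)$. Theorem 4.3 gives the matching upper bound. ∎

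**Proof of Corollary 4.7.** The law of the initial weights is rotation invariant. When evaluating $F_0$, we may therefore take $\mu$ uniform on the sphere of radius $\sqrt\rho$ in $\mathbb R^d$. Let $\mu'$ be an independent copy. The $\chi^2$-divergence of the $2M+1$ inputs from independent standard Gaussians is
$$
\mathbb E\,e^{(2M+1)\langle\mu,\mu'\rangle}-1\le e^{(2M+1)^2\rho^2/(2d)}-1\to0 .
$$
For standard Gaussian inputs, Recall@1 equals $1/2$ by symmetry. This proves the first claim.

Now let the unit vector $u$ span $U$, and put $h(w)=u^\top g_{12}(w)$. Let $h_*$ be the harmonic component of $h$ of degree $k-1$. By (2), Theorem 3.2 and the signal bound above,
$$
\|h\|_{L^2}^2\asymp\|h_*\|_{L^2}^2\asymp1/m_k .
$$
Spherical harmonics of degree $l$ satisfy $\|Y\|_{L^4}\le3^{l/2}\|Y\|_{L^2}$ (Beckner, 1992). From $\|h_*\|_{L^2}^2=\mathbb E[hh_*]\le\|h\|_{L^{4/3}}\|h_*\|_{L^4}$ we get $\|h\|_{L^{4/3}}\ge c\|h\|_{L^2}$. Hölder's inequality gives
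$$
\mathbb E|h|^{4/3}\le z^{4/3}+\|h\|_{L^2}^{4/3}\,\mathbb P(|h|>z)^{1/3}\qquad(z>0).
$$
Hence $\mathbb P(h^2\ge c/m_k)\ge c$.

Let $e=u^\top(\hat g_{12}-g_{12})$. Each pair of neurons contributes at least $2\tau b^2(h+e)^2\ge\tau b^2(h^2-2e^2)$ to $\|W^\top u\|^2$. The pairs $(w,b)$ are independent, so $\sum b^2h^2\ge cN/m_k$ with probability tending to one. Also $\mathbb E\sum b^2e^2\le CN/m=o(N/m_k)$. The proof of Proposition 4.2 then gives
$$
\|\bar F_+-\bar F_-\|^2\ge c\,\rho\tau N/m_k\quad\text{with probability }1-o(1).
$$
Each of the $2M+1$ features has expected squared distance from its class mean at most
$$
CN(1+\tau d/m+\tau/m_k)=o(\rho\tau N/m_k).
$$
By Markov's inequality and the triangle inequality, the nearest gallery point is correct with probability $1-o(1)$. ∎

## E Proof of Theorem 5.1

Let $u$ be the lead coordinate vector, so that $u^\top x=t_0$. Let $x^\pm$ be the first batch, and put $s_\pm=\sigma'(w^\top x^\pm)$. The two updates are
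$$
v=w+\frac b{\sqrt d}\,(s_+x^+-s_-x^-),\qquad \tilde v=v+\frac bm\sum_{(x,y)}\big(y-f(x)\big)\,x\,\sigma'(v^\top x).
$$
The sum runs over the second batch, and $f(x)=\frac1N\sum_jb_j\sigma(v_j^\top x)$ is the output after the first step. All final neurons have the same law. By Proposition 4.2, it suffices to prove
$$
\mathbb E\|\tilde v\|^2\le C(1+d/m),\qquad\mathbb E(u^\top\tilde v)^2\ge c. \tag{9}
$$
Let $\mathcal F$ be generated by the initialization and $x^\pm$, and put $\bar b=\frac1N\sum_jb_j^2$. Every fixed moment of $\bar b$ is bounded.

**Norm.** The pairing of neurons and the Lipschitz bound on $\sigma$ give
$$
|f(x)|\le C\bar b\,\big(|x^\top x^+|+|x^\top x^-|\big)/\sqrt d .
$$
Hence $\mathbb E[f(x)^2\mid\mathcal F]\le C\bar b^2$ in either class. Given $\mathcal F$, each summand of the second update has mean of norm at most $C(1+\bar b)$. Its total variance is at most $C(1+\bar b^2)d$. Together with $\|v\|\le1+C|b|$, this proves the first bound in (9).

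**Reduction of the signal.** Write $\mathbb E_x$ for expectation under the pooled law. Since $yt_0=t_1\cdots t_q$,
$$
\mathbb E[u^\top\tilde v\mid\mathcal F]=u^\top v+2bR-2b\,\mathbb E_x\big[t_0f(x)\sigma'(v^\top x)\big],\qquad R=\mathbb E_x\big[t_1\cdots t_q\,\sigma'(v^\top x)\big].
$$
Each $u^\top v_j$ is $O(d^{-1/2})$ in $L^a$ for every fixed $a<\infty$. Under the pooled law, $t_0$ is a uniform sign independent of all other coordinates. Flipping it changes $\sigma'(v^\top x)$ by at most $C|u^\top v|$, and changes $f(x)$ by at most $\frac CN\sum_j|b_j||u^\top v_j|$. The first and third terms are therefore $O(d^{-1/2})$ in $L^2$. By Jensen's inequality, it remains to show $\mathbb E(bR)^2\ge c$.

**Gaussian approximation.** Let $D_l$ be the projection on the first half of switch $l$ minus the projection on its second half. Given $\mathcal F$ and $t=(t_1,\dots,t_q)$, the variable $v^\top x$ is a sum of independent symmetric terms bounded by $\sqrt2\|v\|_\infty$. Its variance is
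$$
V(t)=\|v\|^2+\sum_{l=1}^qt_l\,v^\top D_lv .
$$
Put $\psi(V)=\mathbb E\,\sigma'(\sqrt V\zeta)$. Since $\sigma'$ is Lipschitz, the Berry–Esseen bound in Wasserstein distance gives
$$
\big|R-\mathbb E_t[t_1\cdots t_q\,\psi(V(t))]\big|\le C\|v\|_\infty=o_{\mathbb P}(1).
$$

**Imbalance after the first step.** Let $\mathcal E$ be the event that all $q$ switches are in state $+1$ in both $x^+$ and $x^-$. It has probability $4^{-q}$, and on it $(x^\pm)^\top D_lx^\pm=2p$.

We have $w^\top D_lw\to0$ in probability. For $D=I$ and $D=D_l$, the cross terms $w^\top Dx^\pm/\sqrt d$ and $(x^+)^\top Dx^-/d$ also tend to zero in probability. Put $\theta=b^2(s_+^2+s_-^2)$ and $\varepsilon=1/(2k)=\lim 2p/d$. On $\mathcal E$,
$$
\|v\|^2=1+\theta+o_{\mathbb P}(1),\qquad v^\top D_lv=\varepsilon\theta+o_{\mathbb P}(1).
$$
The function $\psi$ is uniformly continuous. So on $\mathcal E$ we have $R=\Psi(\theta)+o_{\mathbb P}(1)$, where
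$$
\Psi(\theta)=\mathbb E_t\Big[t_1\cdots t_q\,\psi\Big(1+\theta+\varepsilon\theta\sum_lt_l\Big)\Big].
$$

**Nonvanishing.** The function $\psi$ is smooth on $(0,\infty)$. The heat equation and $k=2q+1$ give
$$
\psi^{(q)}(1)=2^{-q}\,\mathbb E[\sigma'(\zeta)H_{2q}(\zeta)]=2^{-q}k!\,c_k\ne0 .
$$
Since $\Psi$ is a $q$-fold central difference of $\psi$, we have $\Psi(\theta)=(\varepsilon\theta)^q\big(\psi^{(q)}(1)+O(\theta)\big)$. Hence $|\Psi(\theta)|\ge c\,\theta^q$ on some fixed interval $[0,\theta_0]$.

Choose $b_0>0$ with $8\lambda^2b_0^2=\theta_0$. The events $\mathcal E$, $\{w^\top x^+\ge0\}$ and $\{b_0\le b\le2b_0\}$ are independent, and each has probability at least $c$. On their intersection, $b_0^2/\lambda^2\le\theta\le\theta_0$. Thus $|bR|\ge c$ with probability at least $c$. This proves (9), and
$$
\mathrm{Gain}\ge\frac{c\,d}{1+d/m}\ge\frac c2\min\{m,d\}.\qquad\blacksquare
$$
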